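\documentclass{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\e}{\varepsilon}
\newcommand{\fM}{\mathfrak M}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\sa}{\mathsf a}
\newcommand{\sbb}{\mathsf b}
\newcommand{\sC}{\mathsf C}
\newcommand{\sD}{\mathsf D}
\newcommand{\sN}{\mathsf N}
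\newcommand{\sP}{\mathsf P}
\newcommand{\sU}{\mathsf U}
\newcommand{\Sine}{\mathrm{Sine}_1}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Bulk statistics after few switchings]{Bulk Eigenvalue Statistics of Regular and Biregular Graphs after a Vanishing Fraction of Random Switchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We run the switch chain from a deterministic regular, or biregular bipartite, graph with fixed degrees on $n$ vertices, and stop after $K$ steps, where $1\ll K\ll n$. We assume that, on the spectral scale $K/n$ near a given bulk energy, the Green's function of the initial graph is asymptotically constant along the edges, with positive definite imaginary part, and is spread over many small entries. We prove that the local eigenvalue statistics of the resulting graph, averaged over an energy window of length $K/n$, converge in probability to those of the GOE. The spectrum thus reaches local equilibrium while almost every edge is still in its initial position. The assumption holds for discrete tori of side $L$ and dimension $D\geq2$, away from the van Hove energies, when $L^{D-1}\log L\ll K\ll L^D$. This gives GOE statistics for degree-preserving small-world networks. It also holds in the bulk for every locally tree-like sequence of graphs other than unions of cycles, provided $K/n\to0$ slowly enough.
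\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

According to the Wigner--Dyson--Gaudin--Mehta conjecture, the eigenvalues of a large disordered real symmetric matrix behave, on the scale of their spacing, like those of the Gaussian Orthogonal Ensemble (GOE). Dyson \cite{Dy} proposed a dynamical reason: under matrix Brownian motion, the spectrum reaches local equilibrium long before the matrix reaches global equilibrium. This is now a theorem \cite{ESY}. In the form due to Landon, Sosoe and Yau \cite{LSY}, it applies to deterministic initial data. If the initial density of states is regular down to a scale $\eta$, then Dyson Brownian motion produces GOE statistics in a time slightly larger than $\eta$.

For graphs with prescribed degrees, the natural dynamics is the switch chain, which repeatedly picks two edges and exchanges their endpoints. For polynomially growing degrees, its generator is close to that of a constrained Dyson Brownian motion. This was shown by Bauerschmidt, Huang, Knowles and Yau \cite{BHKY} for regular graphs and by Yang \cite{Y} for biregular bipartite graphs. Both papers use the comparison at equilibrium, to study a uniformly random graph. For fixed degree the comparison breaks down, since one switching moves the eigenvalues by as much as their spacing. Bulk universality for uniform regular graphs of fixed degree, at fixed energy, was proved only recently, by He, Huang and Wang \cite{HHW} and independently in \cite{OAI}. These proofs also concern the chain at equilibrium.

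In this paper we ask whether the switch chain itself has the property that Dyson predicted. We fix the degrees, start from a deterministic graph on $n$ vertices, and perform $K$ steps with $1\ll K\ll n$. We assume that the initial Green's function is homogeneous and spread out on the scale $K/n$ (Definition \ref{def:regular}). Theorem \ref{thm:main} then gives GOE statistics, averaged over an energy window of length $K/n$, for all but a vanishing fraction of the outcomes. The initial graph need not be random, tree-like, an expander, or even connected. The final graph shares all but a vanishing fraction of its edges with it.

The first application is to small-world networks \cite{WS}. It has long been observed numerically that rewiring a small fraction of the edges of a lattice produces GOE spacings \cite{BJ}. We prove this, in the averaged sense and away from finitely many energies, for degree-preserving rewiring of a torus of side $L$ and dimension at least two. The rewired fraction may be anything between $L^{-1}\log L$ and $o(1)$. We know of no earlier proof for a small-world model of bounded degree. The one-dimensional ring simulated in \cite{BJ} is not covered. GOE statistics on tori were recently obtained for the Anderson model at weak disorder \cite{And}; our perturbation is instead sparse and strong. The second application is to arbitrary locally tree-like graphs, for which $o(n)$ steps suffice in the bulk. These include arithmetic Ramanujan graphs, whose own spectra are highly degenerate.

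The proof uses neither Dyson Brownian motion, nor loop equations \cite{BH}, nor an existing local law. After showing that the Green's function is stable on the scale $K/n$, we proceed in three steps.
\begin{itemize}
\item Step 1: On the switched edges, almost eigenvectors have Gaussian entries. We use the entropy and heat flow method of Backhausz and Szegedy \cite{BS}, which also underlies \cite{HHW,OAI}. Their entropy inequality lives on a star of a uniformly random graph and is not available here. We prove one in which the whole initial graph acts as a single vertex, described by its scattering matrix.
\item Step 2: A local law holds on all scales $\eta\gg1/n$ at most energies. Step 1 forces the reflection coefficients on the two sides of a switched pair to be essentially complex conjugate. Both are analytic in the spectral parameter, and a martingale argument shows that both vanish. This is in the spirit of Kotani theory \cite{Ko,ASW}.
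\item Step 3: The scattering matrix of finitely many random edges converges to the Circular Orthogonal Ensemble (COE). Here we use the idea, from \cite{HHW}, of conjugating a Gaussian rotation symmetry by a switching. We then read off the eigenvalues from a sampled block of the Green's function, as in \cite{BCHHK}; see also \cite{BO,Br}.
\end{itemize}

\subsection{Notation}
Limits are taken as $n\to\infty$ unless stated otherwise. We write $a\lesssim b$ for $a=O(b)$ and $a\ll b$ for $a=o(b)$, and $O_P,o_P$ for the corresponding bounds in probability. The symbol $|\cdot|$ denotes the Euclidean or Hilbert--Schmidt norm, $\|\cdot\|$ the operator norm, $\|\cdot\|_1$ the trace norm, and $\tr$ the normalized trace. We put $\im X=(X-X^*)/2\ii$ and $\re X=(X+X^*)/2$. ``Symmetric'' always means $X=X^T$. A $2\times2$ or $4\times4$ matrix acts on larger spaces block diagonally. For real-linear maps, transposes and the trace $\Tr_\R$ refer to the underlying real Euclidean space.

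\section{The switch chain and the main result}

\subsection{Switchings}
We treat two classes of simple graphs on $n$ vertices. The degrees do not depend on $n$.
\begin{itemize}
\item[(R)] $d$-regular graphs. An \emph{oriented edge} is an edge with either orientation, and $\lambda_*=d$.
\item[(B)] $(d_b,d_w)$-biregular bipartite graphs. Edges are oriented from black to white, and $\lambda_*=\sqrt{d_bd_w}$.
\end{itemize}
One step of the \emph{switch chain} picks two independent uniform oriented edges $e=(x,y)$ and $f=(x',y')$ of the current graph. If the four vertices are distinct and neither $xy'$ nor $x'y$ is an edge, then $e,f$ are replaced by $xy',x'y$. Otherwise nothing happens. Let $U_e$ be the $n\times2$ matrix whose columns are the coordinate vectors of $x$ and $y$. An accepted step adds to the adjacency matrix the term
\begin{equation}\label{eq:switch}
-(U_e-U_f)\,\sigma\,(U_e-U_f)^T,\qquad \sigma=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
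\end{equation}
We write $A$ for the initial adjacency matrix, which is deterministic, and $A(K)$ for the adjacency matrix after $K$ steps.

\subsection{Admissible initial data}
Let $K=K_n\to\infty$ with $p:=K/n\to0$. Let $E_n\to E_*$, where $|E_*|<\lambda_*$, and $E_*\neq0$ in case (B).

\begin{definition}\label{def:regular}
The sequence $A=A_n$ is \emph{admissible at the energy $E_n$ on the scale $p$} if there is a complex symmetric $2\times2$ matrix $\mathfrak m$ with $\im\mathfrak m>0$ such that the following holds. For all fixed $w\in\C_+$ and $\delta>0$, the matrix $G_0=(A-E_n-pw)^{-1}$ satisfies
\begin{align}
\E_e\,|U_e^TG_0U_e-\mathfrak m|&\to0,\tag{H1}\label{H1}\\
\frac pn\sum_{x,y}|G_0(x,y)|^2\,\mathbf 1\{|G_0(x,y)|>\delta\}&\to0.\tag{H2}\label{H2}
\end{align}
Here $e$ is a uniform oriented edge.
\end{definition}

By \eqref{H1}, $\tr G_0$ converges to a convex combination $m$ of the diagonal entries of $\mathfrak m$. We call $\varrho=\im m/\pi$ the \emph{density}. Without the indicator, the expression in \eqref{H2} converges to $\im m/\im w$. So \eqref{H2} says that this sum is carried by small entries.

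\subsection{The main result: relaxation of bulk statistics}
Let $\Sine$ be the bulk point process of the GOE, normalized to intensity one. The law of its typical gap is the Gaudin--Mehta law.

\begin{definition}\label{def:GOE}
Let $H$ be a random real symmetric $n\times n$ matrix with eigenvalues $\lambda_1\leq\dots\leq\lambda_n$, and put $\Xi_E=\sum_a\delta_{n\varrho(E)(\lambda_a-E)}$. We say that $H$ \emph{has GOE statistics on the intervals $I_n$ with density $\varrho$} if, for every bounded vaguely continuous function $\Phi$ of point configurations,
\[
\frac1{|I_n|}\int_{I_n}\Phi(\Xi_E)\,dE\ \to\ \E\,\Phi(\Sine)\qquad\text{in probability.}
\]
\end{definition}

There is no expectation over $H$ on the left side, so this is a statement about a single typical graph.

\begin{theorem}\label{thm:main}
In either case \textup{(R)} or \textup{(B)}, let $1\ll K\ll n$, and suppose that $A$ is admissible at $E_n$ on the scale $p=K/n$, with density $\varrho$. Let $I_n=[E_n,E_n+\ell_n]$ with $p\leq\ell_n\leq2p$. Then $A(K)$ has GOE statistics on $I_n$ with density $\varrho$. Moreover, the empirical distribution of the gaps $n\varrho(\lambda_{a+1}-\lambda_a)$ with $\lambda_a\in I_n$ converges weakly, in probability, to the Gaudin--Mehta law.
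\end{theorem}

The following two corollaries are proved in the appendix.

\begin{corollary}[Small-world networks]\label{cor:torus}
Let $D\geq2$, and start the chain \textup{(R)} from the torus $(\Z/L\Z)^D$. Suppose that $L^{D-1}\log L\ll K\ll L^D$. Let $I_n$ be intervals of length at least $K/L^D$ in a fixed compact subset of $(-2D,2D)\setminus(2D+4\Z)$. Then $A(K)$ has GOE statistics on $I_n$, with $\varrho$ the density of states of $\Z^D$.
\end{corollary}

For a graph $A$, let $\beta(l)$ be the fraction of vertices whose ball of radius $l$ contains a cycle, and put
\[
\e(A)=\min_{l\geq2}\Big(\beta(l)+\frac{\log l}l\Big).
\]
The \emph{bulk} of the infinite tree is the set $|E|<2\sqrt{d-1}$ in case (R). In case (B) it is the set $|\sqrt{d_b-1}-\sqrt{d_w-1}|<|E|<\sqrt{d_b-1}+\sqrt{d_w-1}$.

\begin{corollary}[Locally tree-like graphs]\label{cor:tree}
Assume $d\geq3$ in case \textup{(R)}, and $(d_b-1)(d_w-1)\geq2$ in case \textup{(B)}. Suppose that $\e(A)\to0$ and $\e(A)\,n\ll K\ll n^2$. Then $A(K)$ has GOE statistics on every fixed nondegenerate compact interval in the bulk, with $\varrho$ the density of states of the tree.
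\end{corollary}

For example, the nontrivial eigenvalues of the Ramanujan graphs of \cite{LPS} have multiplicity $\gtrsim n^{1/3}$. These graphs have logarithmic girth, so the corollary applies once $K\gg n\log\log n/\log n$. With a uniformly random initial graph, the corollary also recovers an energy-averaged form of the theorem of \cite{HHW,OAI}.

\begin{remark}[The time scale]
Let $A$ consist of $s$ disjoint copies of a graph on $n'$ vertices. After $o(s)$ steps almost all copies are untouched, so almost all gaps vanish. On the other hand, \eqref{H1} and \eqref{H2} pass from a graph to disjoint copies of it. By the local law of \cite{HY}, they hold in the bulk for a typical $d$-regular graph, $d\geq 3$, with $p=(n')^{-1+\e}$. In this example GOE statistics are therefore absent at time $o(s)$ and present at time $s(n')^{\e}$. We do not use this remark below.
\end{remark}

\begin{remark}[The restrictions]
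Condition \eqref{H2} cannot be dropped. A long cycle satisfies \eqref{H1}, but every eigenvalue in $(-2,2)$ of a $2$-regular graph is multiple. Some averaging in the energy is also necessary. One may add $s$ complete graphs on $d+1$ vertices, with $1\ll s\ll K$, without affecting admissibility. Most of them stay untouched, and so the eigenvalue $-1$ has unbounded multiplicity.
\end{remark}

\section{Short-time stability of the Green's function}

Until the appendix, we work under the assumptions of Theorem \ref{thm:main}. We write $H=A(K)$ and $G(z)=(H-z)^{-1}$. All statements hold, with the same proofs and the same $p$, when the chain runs for $K+j$ steps with $j\in\Z$ fixed.

\subsection{Isolated steps and scattering matrices}
Store the edges in slots labelled by the initial edges. When a switching is accepted, the slots of $(x,y)$ and $(x',y')$ receive $(x,y')$ and $(x',y)$. The chain is then a function of independent uniform oriented edges $e_1,f_1,\dots,e_K,f_K$ of the \emph{initial} graph. Call step $\alpha$ \emph{isolated} if $e_\alpha$ and $f_\alpha$ are at distance at least two, in the initial graph, from each other and from all other drawn edges. Let $\cI$ be the set of isolated steps. For a set $\cJ$ of steps, let $H^{(\cJ)}$ be the outcome when these steps are omitted, and let $G^{(\cJ)}$ be its Green's function. We record three immediate facts.
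\begin{itemize}
\item[(F1)] A given step is isolated with probability $1-O(p)$. An isolated step is accepted, adds the term \eqref{eq:switch}, and does not affect any other step. The remaining steps change $A$ by a matrix of rank at most $4(K-|\cI|)$.
\item[(F2)] Condition on $\cI$, on the non-isolated steps, on $(e_\alpha)_{\alpha\in\cI}$ and on the set $\{f_\alpha:\alpha\in\cI\}$. Then $H^{(\cI)}$ is determined, and the pairing between these two families of edges is uniform.
\item[(F3)] For deterministic $\cJ$, the matrix $H^{(\cJ)}$ has the law of $A(K-|\cJ|)$ and is independent of the omitted edges.
\end{itemize}
With $\mathfrak s=(\im\mathfrak m)^{1/2}$, define
\[
V_\alpha=(U_{e_\alpha}\mathfrak s^{-1},\,U_{f_\alpha}\mathfrak s^{-1}),\qquad \fM=\mathfrak s^{-1}\mathfrak m\,\mathfrak s^{-1},\qquad
\varsigma=-\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\otimes\mathfrak s\sigma\mathfrak s .
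\]
Then $\im\fM=1$, and \eqref{eq:switch} equals $V_\alpha\varsigma V_\alpha^T$. We let $V_0$ be a further independent copy of $V_1$, and put $V_\cJ=(V_\alpha)_{\alpha\in\cJ}$ and $\mathbf V=(V_1,\dots,V_K)$. For an $n\times n$ matrix $X$ we write $X_{\alpha\beta}=V_\alpha^TXV_\beta$. For a matrix indexed by steps, the same subscripts denote a $4\times 4$ block.

For symmetric $\Gamma$ with $\im\Gamma\geq0$, define the Cayley transform
\[
\mathsf S(\Gamma)=(\Gamma-\bar\fM)^{-1}(\Gamma-\fM)=1-2\ii(\Gamma-\bar\fM)^{-1}.
\]
This map is Lipschitz. The matrix $S=\mathsf S(\Gamma)$ is a symmetric contraction, since
\begin{equation}\label{eq:flux}
1-SS^*=(1-S)(\im\Gamma)(1-S)^*.
\end{equation}
The \emph{scattering matrix} of a set of steps is $S_\cJ(z)=\mathsf S(V_\cJ^TG^{(\cJ)}(z)V_\cJ)$.

\begin{lemma}\label{lem:algebra}
Let $\sP=1+\fM\varsigma$.
\begin{itemize}
\item[(a)] The matrix $\sN=(\sP^*\sP)^{1/2}$ is real and positive definite. The unitary matrix $\sU=\sP\sN^{-1}$ satisfies
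\[
\sC:=\sU\sU^T=\begin{pmatrix}\sa&\sbb\\ \sbb&\sa\end{pmatrix},\qquad \sbb\text{ invertible},\quad\|\sa\|<1.
\]
\item[(b)] For $\cJ\subset\cI$, let $F_\cJ(z)=\sN\big(V_\cJ^TG(z)V_\cJ-\re(\sP^{-1}\fM)\big)\sN$. Then
\begin{align}
(F_\cJ+\ii)^{-1}(F_\cJ-\ii)&=\sU^*S_\cJ\bar\sU,\label{eq:cayley}\\
1-S_\cJ^*S_\cJ&=(\sC-S_\cJ)^*\,\sU(\im F_\cJ)\sU^*\,(\sC-S_\cJ).\label{eq:imF}
\end{align}
\item[(c)] For $\psi\in\R^n$, put $y_\alpha(\psi)=\sN V_\alpha^T\psi\in\R^4$ and $\zeta=(\sU y_\alpha(\psi))_{\alpha\in\cI}$. For each $z\in\C_+$ there is a $4|\cI|\times n$ matrix $\Psi$, independent of $\psi$, such that
\begin{equation}\label{eq:defect}
\zeta-S_\cI(z)\bar\zeta=\Psi\,(H-z)\psi,\qquad\|\Psi\|^2\leq1/\im z.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $\sP^*\sP=(1+\varsigma\re\fM)(1+(\re\fM)\varsigma)+\varsigma^2$, which is real and positive definite. Hence $\sC=\sP\bar\sP^{-1}=1+2\ii\varsigma\bar\sP^{-1}$. This matrix commutes with the exchange of the two edges. The matrix $\varsigma$ vanishes on vectors $(v,v)$ and is invertible on vectors $(v,-v)$. So $\sa+\sbb=1$, and $\sa-\sbb-1=-2\sbb$ is invertible. Unitarity then gives $\|\sa\|<1$.

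(b) Put $\Gamma=V_\cJ^TG^{(\cJ)}V_\cJ$, so that $V_\cJ^TGV_\cJ=(1+\Gamma\varsigma)^{-1}\Gamma$. Since $\sP^{-1}\fM=\fM(1+\varsigma\fM)^{-1}$ has imaginary part $\sN^{-2}$,
\[
F_\cJ-\ii=\sN(1+\Gamma\varsigma)^{-1}(\Gamma-\fM)\bar\sU,\qquad F_\cJ+\ii=\sN(1+\Gamma\varsigma)^{-1}(\Gamma-\bar\fM)\sU .
\]
This proves \eqref{eq:cayley}. Call that matrix $S'$. Then \eqref{eq:imF} is the identity $1-S'^*S'=(1-S')^*(\im F_\cJ)(1-S')$.

(c) Take $\cJ=\cI$ and $u=V_\cI^T\psi$. Then $\zeta=\sP u$ and $\bar\zeta=\bar\sP u$. Also $(\Gamma-\bar\fM)\sP-(\Gamma-\fM)\bar\sP=2\ii(1+\Gamma\varsigma)$ and $(1+\Gamma\varsigma)u=V_\cI^TG^{(\cI)}(H-z)\psi$. So \eqref{eq:defect} holds with $\Psi=(1-S_\cI)V_\cI^TG^{(\cI)}$. By \eqref{eq:flux}, $(\im z)\Psi\Psi^*=1-S_\cI S_\cI^*\leq1$.
\end{proof}

\subsection{The Green's function on the scale $K/n$}
Since $\|\E V_0V_0^T\|\lesssim1/n$, every deterministic matrix $X$ satisfies
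\begin{equation}\label{eq:sampling}
\E|X_{00}|\lesssim\|X\|_1/n,\qquad\E|XV_0|^2\lesssim|X|^2/n .
\end{equation}
In the same way, two fresh independent edges satisfy the Ward bound
\begin{equation}\label{eq:ward}
\E_{e,f}|U_e^TG(z)U_f|^2\lesssim\frac{\im\tr G(z)}{n\im z}.
\end{equation}

\begin{lemma}\label{lem:average}
For every $Y\in\C^{4\times4}$ there are matrices $X_1,X_2$ of norm $O(|Y|)$ such that
\[
n\,\E[V_0YV_0^T]=\frac{\Tr Y}{\im m}+(A-E_*)X_1+X_2(A-E_*).
\]
\end{lemma}

\begin{proof}
Terms involving both edges of $V_0$ have bounded norm, and their range is spanned by eigenvectors of $A$ with eigenvalues $\pm\lambda_*$. They are therefore of the form $(A-E_*)X_1$. The other terms are fixed linear combinations of $1$ and $A$, and in case (B) also of $\chi$ and $\chi A$. Here $\chi$ is the diagonal matrix equal to $\pm1$ on the two colors, and $-2E_*\chi=(A-E_*)\chi+\chi(A-E_*)$. So the formula holds with some scalar independent of $n$. To identify the scalar, multiply by $\im G_0$ and take normalized traces. The left side tends to $\Tr Y$ by \eqref{H1}. The last two terms tend to zero, since $\|(A-E_*)\im G_0\|_1\lesssim p\,|(A-E_*)G_0|\,|G_0|=o(n)$.
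\end{proof}

\begin{prop}\label{prop:meso}
Let $\Lambda_1,\Lambda_2,\dots$ be i.i.d., independent of the edges, with values in a fixed finite set of symmetric $4\times4$ matrices with $\im\Lambda<0$. Fix $w\in\C_+$, and put
\[
z=E_n+pw,\qquad R=\Big(A+\sum_{\alpha\leq K}V_\alpha\Lambda_\alpha V_\alpha^T-z\Big)^{-1}.
\]
Then $\E|R_{00}-\fM|\to0$. Moreover $\E|G_{00}(z)-\fM|\to0$.
\end{prop}

\begin{proof}
Let $\eta=\im z$. A perturbation of rank $s$ that keeps the imaginary part nonpositive changes a resolvent by at most $2s/\eta$ in trace norm. By \eqref{eq:sampling}, perturbations of expected rank $o(K)$ do not affect the claim. In particular, we may take the number of terms to be Poisson with mean $K$.

\emph{A priori bounds.} The same rank bound gives $\E\im\Tr R\lesssim n$. For some $c>0$,
\begin{equation}\label{eq:dissip}
\eta R^*R+c\,R^*\mathbf V\mathbf V^TR\leq\im R .
\end{equation}
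Let $P$ be the projection onto the vertices that lie on at least two drawn edges. Its expected rank is $O(K^2/n)$, so $\E|P(A-z)R|^2\lesssim n$. Next, $(A-z)R=1-\mathbf V\Lambda\mathbf V^TR$ with $\Lambda=\bigoplus\Lambda_\alpha$, and $\|(1-P)\mathbf V\|\lesssim1$. So \eqref{eq:dissip} gives $\E|(1-P)(A-z)R|^2\lesssim n$. Hence
\begin{equation}\label{eq:apriori}
\E|R|^2\lesssim n/p,\qquad\E|(A-E_*)R|^2=o(n/p).
\end{equation}

\emph{Large $\im w$.} Put $t(\Lambda)=(\Lambda^{-1}+\fM)^{-1}$ and $\ell=\E\Tr t(\Lambda_1)/\im m$. Then $\im\ell<0$. So $M=(A-z+p\ell)^{-1}$ satisfies \eqref{H1}, \eqref{H2} and \eqref{eq:apriori}. We have
\[
R-M=M\Big(p\ell-\sum_\alpha V_\alpha\Lambda_\alpha V_\alpha^T\Big)R .
\]
Let $(V_\star,\Lambda_\star)$ be one more independent term, and let $T=(\Lambda_\star^{-1}+R_{\star\star})^{-1}$. Then $|T|\leq C$ and $|T-t(\Lambda_\star)|\leq C\min(1,|R_{\star\star}-\fM|)$. Here and below, $C$ does not depend on $w$. Adding this term turns $R$ into $R^+=R-RV_\star TV_\star^TR$, and $\Lambda_\star V_\star^TR^+=TV_\star^TR$. Let $\varphi(u)=(u-\fM)(|u-\fM|^2+\delta^2)^{-1/2}$. Mecke's formula for Poisson processes gives
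\[
\E\langle\varphi(R_{00}),R_{00}-M_{00}\rangle=p\ell\,\E\langle\varphi(R_{00}),(MR)_{00}\rangle-K\,\E\langle\varphi(R^+_{00}),M_{0\star}TR_{\star0}\rangle .
\]
We simplify the last term in three moves.

First replace $R_{00}^+$ by $R_{00}$. We have $|\varphi(R^+_{00})-\varphi(R_{00})|\lesssim\min(1,\delta^{-1/2}|R_{0\star}|)$, and $K\E|R_{0\star}|^2\lesssim1$ by \eqref{eq:sampling} and \eqref{eq:apriori}. So for every $\e>0$ the error is
\[
\lesssim\e\delta^{-1/2}+\big(K\,\E|M_{0\star}|^2\mathbf 1\{|M_{0\star}|>\e\}\big)^{1/2}.
\]
By \eqref{H2}, this error tends to zero for fixed $\delta$.

Next replace $T$ by $t(\Lambda_\star)$. Averaging over $V_0$ first and using \eqref{eq:dissip}, we bound the error by
\begin{align*}
Cp\,\E\big[|MV_\star|\,|RV_\star|\,|T-t(\Lambda_\star)|\big]
&\leq\frac C{\im w}\E\big[(|M_{\star\star}|+|R_{\star\star}|)\min(1,|R_{\star\star}-\fM|)\big]\\
&\leq\frac C{\im w}\E|R_{00}-\fM|+o(1).
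\end{align*}

Finally average over $(V_\star,\Lambda_\star)$ using Lemma \ref{lem:average}. The scalar part cancels the term containing $p\ell$. What remains is
\[
\lesssim\frac pn\,\E\big[|M(A-E_*)|\,|R|+|M|\,|(A-E_*)R|\big]=o(1).
\]
Since $\langle\varphi(u),u-\fM\rangle\geq|u-\fM|-\delta$, we obtain $(1-C/\im w)\,\E|R_{00}-\fM|\leq\delta+o(1)$. This proves the first claim for $\im w>2C$.

\emph{All $w$.} The function $w\mapsto R_{00}$ is analytic with nonnegative imaginary part. Vitali's theorem, applied along almost surely convergent subsequences, gives convergence in probability on all of $\C_+$. The Schwarz--Pick lemma gives $|R_{00}(w)|\lesssim|R_{00}(w')|$, locally uniformly in $w,w'$. This provides uniform integrability.

\emph{The chain.} By (F1) we may replace $H$ by $A+\sum_\alpha V_\alpha\varsigma V_\alpha^T$. Let $R$ correspond to $K$ terms with $\Lambda_\alpha=\varsigma-\ii\e$, and put $\mathcal G=\mathbf V^TR\mathbf V$. Then
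\[
G-R=-\ii\e R\mathbf V(1+\ii\e\mathcal G)^{-1}\mathbf V^TR,\qquad g:=\im\Tr\mathcal G=\eta|R\mathbf V|^2+\e|\mathcal G|^2 .
\]
At most $4\e g$ singular values of $\e\mathcal G$ exceed $1/2$. So $G-R$ is the sum of a matrix of trace norm at most $2\e g/\eta$ and a matrix of rank at most $4\e g$. As $\|G-R\|\leq2/\eta$, it follows that $\|G-R\|_1\leq10\e g/\eta$. The diagonal blocks of $\mathcal G$ have norm at most $1/\e$. By the first claim with one term omitted, they converge in probability to $(\fM^{-1}+\varsigma-\ii\e)^{-1}$, which is bounded uniformly in $\e$. Thus $\limsup\E g/K\leq C$, uniformly in $\e$. By \eqref{eq:sampling}, $\limsup\E|G_{00}-R_{00}|\lesssim\e$, and we let $\e\to0$.
\end{proof}

\subsection{The scattering matrix of all isolated steps}
To a symmetric matrix $S$ we associate the real-linear symmetric map $\cS\zeta=S\bar\zeta$.

\begin{definition}\label{def:mixing}
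A sequence of symmetric contractions $S$ of $(\C^4)^k$, with $k\to\infty$, is \emph{mixing} if the following conditions hold.
\begin{itemize}
\item[(S1)] For every symmetric $\sD\in\C^{4\times4}$ with $\|\sD\|<1$, the entries of $S_\sD:=S(1-\sD S)^{-1}$ satisfy $\sum_{a,b}|(S_\sD)_{ab}|^4=o(k)$.
\item[(S2)] For every real-linear map $Y$ of $\C^4$ with $\Tr_\R Y=0$, we have $\Tr_\R(Y^T\cS Y\cS)\leq o(k)$.
\end{itemize}
\end{definition}

By continuity, it is enough to check countably many $\sD$ and $Y$. Both conditions persist if $S$ is replaced by a symmetric contraction $S'$ with $|S-S'|^2=o(k)$.

\begin{prop}\label{prop:mixing}
Fix $w\in\C_+$ and let $S=S_\cI(E_n+pw)$. Then \textup{(S1)} and \textup{(S2)} hold in probability. Moreover $\limsup K^{-1}\E\Tr(1-SS^*)\leq C\im w$, with $C$ independent of $w$.
\end{prop}

\begin{proof}
By (F1), after padding with zeros, $S$ differs by a matrix of expected rank $o(K)$ from $\mathsf S(\Gamma)$, where $\Gamma=\mathbf V^TG_0\mathbf V$. Both are contractions, so we may assume $S=\mathsf S(\Gamma)$. Superscripts on $R$ indicate omitted terms.

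\emph{(S1).} Let $\sD_\alpha$ be i.i.d.\ symmetric strict contractions taking finitely many values. Put $\mathsf E_\alpha=2\ii(1-\sD_\alpha)^{-1}$ and $\Lambda_\alpha=(\mathsf E_\alpha-\fM)^{-1}$, so that $\im\Lambda_\alpha<0$. For the block diagonal matrices $\mathbf D,\mathbf E,\Lambda$ formed from these,
\[
2\ii\,S(1-\mathbf DS)^{-1}=\mathbf E-\mathbf E(\Gamma+\Lambda^{-1})^{-1}\mathbf E .
\]
By Schur's formula, the first diagonal block of $(\Gamma+\Lambda^{-1})^{-1}$ is $(\Lambda_1^{-1}+R^{(1)}_{11})^{-1}$. By Proposition \ref{prop:meso} it equals $\mathsf E_1^{-1}+o_P(1)$. Hence the bounded matrix $[S(1-\mathbf DS)^{-1}]_{11}$ tends to zero in $L^2$.

Now take $\sD_\alpha=\sD+s\epsilon_\alpha\sD'$, with independent uniform signs $\epsilon_\alpha$ and a small complex parameter $s$. By Cauchy's formula, the derivative at $s=0$ also tends to zero in $L^2$. This derivative is $\sum_\beta\epsilon_\beta(S_\sD)_{1\beta}\sD'(S_\sD)_{1\beta}^T$. Averaging over the signs gives $\E\sum_\beta|(S_\sD)_{1\beta}\sD'(S_\sD)_{1\beta}^T|^2\to0$. Letting $\sD'$ run over the diagonal matrix units proves (S1).

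\emph{(S2).} Write $Y\zeta=Y_1\zeta+Y_2\bar\zeta$. A traceless $Y$ is the sum of an imaginary scalar $\ii c$ and a map with $\Tr Y_1=0$. We have $\Tr_\R((\ii c)^T\cS(\ii c)\cS)=-c^2\Tr_\R\cS^2\leq0$. So it suffices to prove $\Tr_\R(Y'\cS Y\cS)=o_P(K)$ when $\Tr Y_1=0$ and $Y'$ is arbitrary. Resampling one $V_\alpha$ changes $S$ by a matrix of bounded rank and norm. By the Efron--Stein inequality, the trace has variance $O(K)$. The diagonal blocks of $S$ are negligible by (S1). It remains to show that
\begin{equation}\label{eq:iso}
K\,\E[S_{12}^*Y_1S_{12}]\to0,\qquad K\,\E[S_{12}^T\bar Y_2S_{12}]\to0 .
\end{equation}
Let $R$ correspond to $\Lambda_\alpha=-\bar\fM^{-1}$. Put
\[
T_1=(R^{(1)}_{11}-\bar\fM)^{-1},\qquad T_2=(R^{(12)}_{22}-\bar\fM)^{-1},\qquad\psi=R^{(1)}V_2\Lambda_2=R^{(12)}V_2T_2 .
\]
Both $T_1$ and $T_2$ are contractions that tend to $1/2\ii$ in probability, and $S_{12}=2\ii T_1V_1^T\psi$. Exchangeability of the steps $2,\dots,K$ and \eqref{eq:dissip} give
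\[
K\,\E|S_{12}-V_1^T\psi|^2\lesssim\E\big[|2\ii T_1-1|^2|R^{(1)}_{11}|\big]\to0 .
\]
By \eqref{eq:sampling} and \eqref{eq:apriori}, $\E|\psi|^2\lesssim1/p$ and $\E|(A-E_*)\psi|^2=o(1/p)$. We average over $V_1$ using Lemma \ref{lem:average}. The first expression in \eqref{eq:iso} is then $o(1)$, because $\Tr Y_1=0$. The second is a constant times $\E[p\,\psi^T\psi]$, up to $o(1)$. But $p\,\psi^T\psi=-\partial_wT_2$, which tends to zero in $L^1$ by Cauchy's formula.

For the last claim, \eqref{eq:flux} and \eqref{eq:dissip} give
\[
\Tr(1-SS^*)=4p\,(\im w)\,|\bar\fM^{-1}\mathbf V^TR|^2\leq CK(\im w)\im\tr R .
\]
By Proposition \ref{prop:meso}, $\E\tr R\to m$.
\end{proof}

\subsection{Choice of scales}
From now on, $E$ is uniform on $I_n$ and independent of the chain. For a sequence $\kappa_n\to0$, put
\[
\eta_0=\kappa_np,\qquad\eta_1=\kappa_n^2p,\qquad z_0=E+\ii\eta_0,\qquad z_1=E+\ii\eta_1 .
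\]
By dominated convergence, Propositions \ref{prop:meso} and \ref{prop:mixing} may be averaged over $E$. So if $\kappa_n\to0$ slowly enough, then $n\eta_1\to\infty$ and
\begin{gather}
\E|G_{00}(z_1)-\fM|\to0,\label{eq:start}\\
S=S_\cI(z_0)\text{ is mixing and }\Tr(1-SS^*)=o(K),\text{ in probability.}\label{eq:startS}
\end{gather}
We fix one sequence $\kappa_n$ that works for $K+j$ steps for every fixed $j$. By (F3), \eqref{eq:start} and \eqref{eq:ward},
\begin{equation}\label{eq:startJ}
S_\cJ(z_1)\to0\quad\text{in probability, for deterministic $\cJ$ of fixed size.}
\end{equation}
Thus the set
\[
\cI_0=\{\alpha\in\cI:\|S_\alpha(z_1)\|\leq1/2\}
\]
has $K-o_P(K)$ elements. Sampling finitely many steps from $\cI_0$, or from all steps, therefore gives the same law up to $o(1)$ in total variation. By \eqref{eq:cayley}, $\|F_\alpha(z_1)\|\leq3$ for $\alpha\in\cI_0$.

\section{Gaussian entries of almost eigenvectors}

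With $\zeta$ as in Lemma \ref{lem:algebra}(c), define the \emph{defect} of $\psi\in\R^n$ by $\operatorname{def}(\psi)=|\zeta-S_\cI(z_0)\bar\zeta|^2$. Let $\mathscr G_r$ be the set of Gaussian laws on $(\R^4)^r$ with arbitrary mean and with covariance $\Theta\otimes1_4$, where $\Theta$ is a positive semidefinite $r\times r$ matrix. This set is weakly closed. Distances between laws refer to the L\'evy--Prokhorov metric.

\begin{prop}\label{prop:waves}
Fix $r$, $C$, $\e>0$ and a sequence $\delta_n\to0$. With probability $1-o(1)$ the following holds. Let $\cJ\subset\cI$ with $|\cJ|\geq(1-\delta_n)K$, and let $\psi_1,\dots,\psi_r\in\R^n$ satisfy
\[
\operatorname{def}(\psi_l)\leq\delta_nK,\qquad\sum_{\alpha\in\cJ}|y_\alpha(\psi_l)|^2\leq CK .
\]
Then the empirical law of $(y_\alpha(\psi_1),\dots,y_\alpha(\psi_r))$, $\alpha\in\cJ$, is within $\e$ of $\mathscr G_r$.
\end{prop}

We derive this from a deterministic statement. Let $S$ be a symmetric unitary matrix on $(\C^2)^{2k}$. Then $\cS$ is an orthogonal involution that anticommutes with $\ii$. So $\cL=\ker(1-\cS)$ has real dimension $4k$. A permutation $\pi$ of $\{1,\dots,k\}$ pairs $j$ with $k+\pi(j)$, and thereby identifies $(\C^2)^{2k}$ with $(\C^4)^k$.

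\begin{prop}\label{prop:entropy}
Let $k\to\infty$. Let $\mathcal A$ be a set of at least $e^{-o(k)}k!$ permutations, and suppose that $S$ is mixing uniformly over $\pi\in\mathcal A$. Let $x^\pi$, $\pi\in\mathcal A$, be points of a single translate of $\cL^r$, with $|x^\pi|^2\lesssim k$. Suppose that the empirical law of the $k$ pairs $(x^\pi_j,x^\pi_{k+\pi(j)})$ converges, uniformly in $\pi$, to the image under $\sU$ of a law $\nu$ on $(\R^4)^r$. Then $\nu\in\mathscr G_r$.
\end{prop}

\begin{proof}[Proof of Proposition \ref{prop:waves}]
Suppose that the conclusion fails with probability at least $c>0$ along a subsequence. By \eqref{eq:startS} we can fix $E$ and the data in (F2) as follows. We have $k=|\cI|=K-o(K)$. For a fraction at least $c/2$ of the pairings, the conclusion fails while \eqref{eq:startS} holds uniformly. Indexed by edges, $S=S_\cI(z_0)$ does not depend on the pairing. Write $S=Q\operatorname{diag}(s_i)Q^T$ with $Q$ unitary and $0\leq s_i\leq1$ (Takagi factorization), and put $\hat S=QQ^T$. Then $|S-\hat S|^2\leq\Tr(1-SS^*)=o(k)$. So $\hat S$ is mixing, and $S-\hat S$ is the sum of a matrix of norm $o(1)$ and a matrix of rank $o(k)$.

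For each of these pairings, choose a counterexample. Let $\zeta$ be its $r$-tuple of vectors from Lemma \ref{lem:algebra}(c), and let $\zeta'$ be obtained by setting the coordinates outside $\cJ$ to zero. The vector
\[
(1-\hat\cS)\zeta'=(1-\cS)\zeta-(1-\cS)(\zeta-\zeta')+(\cS-\hat\cS)\zeta'
\]
has norm $O(\sqrt k)$. It lies within $o(\sqrt k)$ of a subspace of dimension $o(k)$ that depends only on the set of discarded edges. There are $e^{o(k)}$ such sets. In each subspace, a ball of radius $O(\sqrt k)$ has an $o(\sqrt k)$-net of size $e^{o(k)}$. So, keeping $e^{-o(k)}k!$ pairings, we may assume that $\frac12(1-\hat\cS)\zeta'$ is within $o(\sqrt k)$ of one fixed vector $x^0$. Put $x^\pi=x^0+\frac12(1+\hat\cS)\zeta'$, so that $|x^\pi-\zeta'|=o(\sqrt k)$.

Laws with bounded second moment form a compact set. After one more such selection and passage to a subsequence, the empirical laws of the counterexamples converge uniformly. Their limit is at distance at least $\e$ from $\mathscr G_r$. This contradicts Proposition \ref{prop:entropy}.
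\end{proof}

\subsection{Gaussian measures on $\cL$}
We work in the setting of Proposition \ref{prop:entropy}, and write $h$ for differential entropy. Let $\sD$ be a symmetric $4\times4$ matrix with $\|\sD\|<1$, and put $\cD\zeta=\sD\bar\zeta$ and $\mathcal Q=(1-\cD)(1+\cD)^{-1}$. Let $\gamma_\sD$ be the centered Gaussian law on $\C^4$ with covariance $\frac12(1+\cD)=(1+\mathcal Q)^{-1}$. Given $\pi\in\mathcal A$, let $Z_\sD$ be the Gaussian vector in $\cL$ with density proportional to $\exp(-\frac12\langle x,\mathcal Qx\rangle)$, where $\mathcal Q$ acts on each pair.

\begin{lemma}\label{lem:gauss}
The covariance of $Z_\sD$ has bounded norm. It equals $\frac12(1+\cD)$ plus a matrix whose entries have fourth powers summing to $o(k)$. Moreover, for fixed $\sD$ and $\sD'$,
\[
h(Z_\sD)-h(Z_{\sD'})=k\big(h(\gamma_\sD)-h(\gamma_{\sD'})\big)+o(k).
\]
\end{lemma}

\begin{proof}
Consider
\[
\Sigma=\tfrac12(1+\cS)(1-\cD\cS)^{-1}(1+\cD)=\tfrac12(1+\cD)+\tfrac12(1+\cD)\,\cS(1-\cD\cS)^{-1}(1+\cD).
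\]
The second expression is symmetric. The first has range in $\cL$ and satisfies $\Sigma\mathcal Qx=x$ for $x\in\cL$. So $\Sigma$ is the covariance of $Z_\sD$. Since $\cS(1-\cD\cS)^{-1}\zeta=S_{\bar\sD}\bar\zeta$, the first claims follow from (S1). Along the segment from $\sD'$ to $\sD$, the derivative of $h(Z_\sD)$ is
\[
-\tfrac12\Tr_\R(\Sigma\dot{\mathcal Q})=-\tfrac k2\Tr_\R\big((1+\mathcal Q)^{-1}\dot{\mathcal Q}\big)+o(k),
\]
where the last trace is over $\C^4$. The main term is $k$ times the derivative of $h(\gamma_\sD)$.
\end{proof}

View $\sU$ as a real-linear isometry $(\iota_1,\iota_2):\R^4\to\C^2\oplus\C^2$. The orthogonal projection onto its range is $\zeta\mapsto\frac12(\zeta+\sC\bar\zeta)$. Hence $\iota_c\iota_c^T\zeta=\frac12(\zeta+\sa\bar\zeta)$ for $c=1,2$. In particular $\iota_c$ is invertible. Say that the index $j$ has class $c=1$ if $j\leq k$, and class $c=2$ otherwise. Put
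\[
B_jx=\iota_c^{-1}x_j,\qquad W_j=1-\iota_c^T\iota_c .
\]
Then $0<W_j<1$, and the two values of $W_j$ add up to the identity.

The vector $Z=Z_{\sa\oplus\sa}$ does not depend on $\pi$. Its quadratic form is $\sum_j\langle B_jx,W_jB_jx\rangle$. Let $\Omega_{ij}=\operatorname{Cov}(B_iZ,B_jZ)$. Lemma \ref{lem:gauss} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:flat}
\sum_j|\Omega_{jj}-1|=o(k),\qquad\sum_{i\neq j}|\Omega_{ij}|^3=o(k).
\end{equation}
From now on we take $r$ independent copies of each Gaussian object, keep the same symbols, and set $q=4r$.

\subsection{Proof of Proposition \ref{prop:entropy}}
We bound the entropy of a smoothed version of $x^\pi$ from below by counting pairings, and from above by heat flow. The two bounds match, and equality forces $\nu$ to be Gaussian. The law $\nu$ has a finite second moment. Put
\[
\nu_t=\nu*N(0,1+t),\qquad\Delta(s)=h\big(\nu*N(0,s)\big)-h\big(N(0,s)\big)\geq0 ,
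\]
where $N(0,s)$ is the Gaussian law on $\R^q$ with covariance $s\cdot 1$.

\emph{The lower bound.} Let $\pi$ be uniform on $\mathcal A$. Fix $\e>0$, and put $\sD=(1-\e)\sC$ and $X=x^\pi+Z_\sD$. By Lemma \ref{lem:gauss} and the Gaussian Poincar\'e inequality, the empirical law of the pairs of $X$ converges in probability to $\mu=(\sU_*\nu)*\gamma_\sD$. Let $\mu_1,\mu_2$ be its marginals on the two members of a pair, and let $\mathrm I(\mu)=h(\mu_1)+h(\mu_2)-h(\mu)$ be its mutual information.

Partition $(\C^2)^r$ into finitely many boxes, and let $k_{ab}$ count the pairs whose members lie in the boxes $a$ and $b$. This table takes $k^{O(1)}$ values. Given $X$ and the table, the number of compatible permutations is
\[
\frac{\prod_ak_{a\bullet}!\,\prod_bk_{\bullet b}!}{\prod_{a,b}k_{ab}!}=k!\,\exp\big(-k\,\mathrm I\big((k_{ab}/k)\big)+O(\log k)\big).
\]
This bounds the conditional entropy of $\pi$ given $X$. Since $\log|\mathcal A|\geq\log k!-o(k)$, refining the partition shows that the mutual information of $X$ and $\pi$ satisfies
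\[
h(X)-h(X\mid\pi)\geq k\,\mathrm I(\mu)-o(k).
\]
Lemma \ref{lem:gauss} now gives
\[
\liminf\frac{h(X)-h(Z)}k\geq\big[h(\mu_1)+h(\mu_2)-h(\gamma_{\sa\oplus\sa})\big]-\big[h(\mu)-h(\gamma_\sD)\big].
\]
The covariance of $\gamma_\sD$ is $1-\e/2$ on $\sU\R^4$ and $\e/2$ on its orthogonal complement. So the second bracket is $\Delta(1-\e/2)$. In the coordinates $\iota_c^{-1}$, the law $\mu_c$ is the convolution of $\nu$ with a Gaussian of covariance $1+O(\e)$. So the first bracket tends to $2\Delta(1)$ as $\e\to0$. Letting $\e=\e_k\to0$ slowly, we obtain
\begin{equation}\label{eq:lower}
h(X)-h(Z)\geq k\Delta(1)-o(k),\qquad\E|X|^2\lesssim k .
\end{equation}
In addition, the law of $B_jX$, averaged over $j$ in either class, converges to $\nu_0$.

\emph{The upper bound.} Give $(\R^q)^{2k}$ the norm $\|v\|_W^2=\sum_j\langle v_j,W_jv_j\rangle$. The maps $B_j$ identify $\cL^r$ with a subspace of dimension $qk$, on which $Z$ is a standard Gaussian vector. The orthogonal projection onto this subspace is $(\Pi v)_i=\sum_j\Omega_{ij}W_jv_j$. Take $Z$ independent of $X$, and put $X_t=X+\sqrt tZ$. Write $\mathcal F$ for Fisher information. Integration by parts gives
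\[
\mathcal F(X_t)\geq2\,\E\operatorname{div}u(X_t)-\E\|u(X_t)\|_W^2
\]
for every bounded smooth tangent vector field $u$. Take $u=\Pi v$, where $v_j=f(B_jX_t)$ and $f\in C_c^\infty(\R^q;\R^q)$. Its divergence is $\sum_j\Tr(\Omega_{jj}W_j\nabla f(B_jX_t))$. We use \eqref{eq:flat} and the fact that the two weights add up to the identity. This gives
\begin{equation}\label{eq:fisher}
\liminf\frac{\mathcal F(X_t)}k\geq\int(2\operatorname{div}f-|f|^2)\,d\nu_t+\mathcal E_t(f)^2,\qquad
\mathcal E_t(f)^2:=\liminf\frac{\E\|(1-\Pi)v\|_W^2}k .
\end{equation}
The functional $\mathcal E_t$ is $1$-Lipschitz for the norm of $L^2(\nu_t)$, so it extends to that space. Let $f$ tend in $L^2(\nu_t)$ to the score $f_t=-\nabla\log(d\nu_t/dy)$. We get
\[
g(t):=\liminf\mathcal F(X_t)/k-\mathcal F(\nu_t)\geq\mathcal E_t(f_t)^2\geq0 .
\]
De Bruijn's identity states that $\frac d{dt}h(X_t)=\frac12\mathcal F(X_t)$, and likewise for $\nu_t$. With Fatou's lemma and \eqref{eq:lower}, it yields
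\[
\liminf\frac{h(X_T)-h(Z)}k\geq\Delta(1)+h(\nu_T)-h(\nu_0)+\frac12\int_0^Tg\ \geq\ \frac q2\log(1+T)+\frac12\int_0^Tg .
\]
Gaussians maximize entropy at given second moment, so the left side is at most $\frac q2\log(C+T)$. Letting $T\to\infty$ shows that $g=0$ almost everywhere. We fix $t>0$ with $\mathcal E_t(f_t)=0$.

\emph{The score is affine.} Given $X$, split $v=v^{(0)}+v^{(1)}+v^{(2)}$. The three terms are the constant part in $Z$, the linear part, and the part orthogonal to all affine functions of $Z$. They contribute additively to $\E\|(1-\Pi)v\|_W^2$. For $i\neq j$, expand $\E[v_i\otimes v_j\mid X]$ in the cross-covariance $\Omega_{ij}$. The terms of order zero and one come from $v^{(0)}$ and $v^{(1)}$. Gaussian integration by parts bounds the remainder, giving $|\E\,v_i^{(2)}\otimes v_j^{(2)}|\lesssim|\Omega_{ij}|^2$. By \eqref{eq:flat} and $W_j<1$,
\[
\E\|\Pi v^{(2)}\|_W^2=\sum_{i,j}\E\langle W_iv_i^{(2)},\Omega_{ij}W_jv_j^{(2)}\rangle=\sum_j\E|W_jv_j^{(2)}|^2+o(k)\leq(1-c)\,\E\|v^{(2)}\|_W^2+o(k),
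\]
with $c>0$ independent of $f$. Let $y\sim\nu_0$ and $\xi\sim N(0,1)$ be independent. Then $k^{-1}\E\|v^{(2)}\|_W^2$ converges to the squared $L^2$ distance of $f(y+\sqrt t\xi)$ from the functions that are affine in $\xi$. So $\mathcal E_t(f)$ is at least $\sqrt c$ times that distance. This inequality extends to $f=f_t$. Hence $f_t(y)=Yy+y_0$ is affine. It follows that $\nu_t$ is Gaussian with covariance $Y^{-1}$, and so $\nu$ is Gaussian.

\emph{The covariance.} We have $v_j^{(1)}=\sqrt t\,\E[\nabla f(B_jX_t)\mid X]\,B_jZ$. As $f\to f_t$, the function $\E_\xi\nabla f(y+\sqrt t\xi)=t^{-1/2}\E_\xi[f(y+\sqrt t\xi)\xi^T]$ tends to $Y$ in $L^2(\nu_0)$. Therefore
\[
\liminf k^{-1}\,\E\|(1-\Pi)(YB_jZ)_j\|_W^2=0 .
\]
Let $Y'$ be the traceless part of any of the $4\times4$ blocks of $Y$, and put $\tilde Y=\iota_1Y'\iota_1^{-1}\oplus\iota_2Y'\iota_2^{-1}$. The $r$ copies of $Z$ are independent, with covariance bounded below on $\cL$. Scalars preserve $\cL$, and the norms in use are equivalent. Hence $\liminf k^{-1}|(1-\cS)\tilde Y(1+\cS)|^2=0$. On the other hand, (S1) with $\sD=0$ and (S2) give
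\[
|(1-\cS)\tilde Y(1+\cS)|^2=4\Tr_\R\big[\tilde Y^T(1-\cS)\tilde Y(1+\cS)\big]\geq4\Tr_\R(\tilde Y^T\tilde Y)-o(k)\geq ck|Y'|^2-o(k).
\]
So $Y'=0$. Every block of $Y$ is scalar, which means $\nu\in\mathscr G_r$. \qed

\section{The local law and eigenvector delocalization}

\begin{prop}\label{prop:local}
Let $1/n\ll\eta\leq\eta_1$. Then $S_\cJ(E+\ii\eta)\to0$ in probability for deterministic $\cJ$ of fixed size, and
\begin{equation}\label{eq:L1}
\E\,|\im G_{00}(E+\ii\eta)-1|\to0 .
\end{equation}
\end{prop}

\begin{proof}
Let $\omega_t$ be a planar Brownian motion started at $z_1$, with increments independent of everything else. Let $T$ be its hitting time of the line $\im z=\eta$. Then $\re\omega_T-E$ is a Cauchy variable of scale $\eta_1-\eta\ll|I_n|$. So the laws of $\omega_T$ and $E+\ii\eta$ differ by $o(1)$ in total variation. By scaling, $\sup_{t\leq T}|\omega_t-E|=O_P(\eta_1)$. Define
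\[
\mathcal V(z)=\frac1K\sum_{\alpha\leq K}|S_\alpha(z)|^2,\qquad\tau=T\wedge\inf\{t:\mathcal V(\omega_t)\geq1/8\}.
\]
Given the chain and $E$, this is a stopping time. By \eqref{eq:startJ}, $\mathcal V(\omega_\tau)\leq1/8$ with probability $1-o(1)$. We will show that $\mathcal V(\omega_\tau)\to0$ in probability. We use optional stopping in two forms. The mean of a bounded analytic function at $\omega_\tau$ is its value at $z_1$. The mean of a nonnegative harmonic function at $\omega_\tau$ is at most its value at $z_1$. Let $\alpha,\beta$ be independent uniform steps.

\emph{Off-diagonal blocks.} Divide $S_\alpha$ and $S_{\{\alpha,\beta\}}$ into $2\times2$ blocks indexed by edges. By (F3), \eqref{eq:ward} and \eqref{eq:start}, their off-diagonal blocks have second moment $O(1/n\eta)$ at $\omega_T$. These blocks are bounded martingales along $\omega_t$, so they also tend to zero at $\omega_\tau$.

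For a real vector $u$ and $F=F_{\{\alpha,\beta\}}$, the function $\re\sqrt{-\ii u^TFu}$ is harmonic and comparable to $|u^TFu|^{1/2}$. Since $F(z_1)\to\ii$ in probability, $F(\omega_\tau)$ is tight. By \eqref{eq:cayley}, its off-diagonal $4\times4$ block therefore satisfies
\begin{equation}\label{eq:decor}
F_{\alpha\beta}(\omega_\tau)\to0\quad\text{in probability.}
\end{equation}

\emph{The imaginary part is scalar.} Let $\psi$ be a centered real Gaussian vector with covariance $\im G(\omega_\tau)$. The covariance of $y_\alpha(\psi)$ and $y_\beta(\psi)$ is $\im F_{\alpha\beta}(\omega_\tau)$. By optional stopping, $\sum_{\alpha\in\cI_0}|y_\alpha(\psi)|^2=O_P(K)$ and $\im\Tr G(\omega_\tau)=O_P(n)$. By \eqref{eq:defect},
\[
\E_\psi\operatorname{def}(\psi)=\im\omega_\tau\,|\Psi(H-z_0)G(\omega_\tau)|^2\leq\frac{8K\im\omega_\tau}{\eta_0}+\frac{2|\omega_\tau-z_0|^2}{\eta_0}\im\Tr G(\omega_\tau)=O_P(\kappa_nK).
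\]
So by Proposition \ref{prop:waves}, the empirical law of $y_\alpha(\psi)$, $\alpha\in\cI_0$, is within $o_P(1)$ of $\mathscr G_1$. By \eqref{eq:decor} and Chebyshev's inequality, it is also within $o_P(1)$ of its conditional mean. That mean is the uniform mixture of the laws $N(0,\im F_\alpha(\omega_\tau))$.

By uniqueness of Laplace transforms, a mixture of centered Gaussians belongs to $\mathscr G_1$ only if the mixing law is a point mass at a scalar matrix. The empirical laws of $\im F_\alpha(\omega_\tau)$ are tight, so we may apply this to their subsequential limits. We conclude that
\[
\im F_\alpha(\omega_\tau)=\theta+o_P(1)
\]
for a random scalar $\theta$ that does not depend on $\alpha$. When $\mathcal V\leq1/8$, at least half of the steps have $\|S_\alpha\|\leq1/2$. For the isolated ones among them, $1/3\leq\im F_\alpha\leq3$. So we may take $\theta\in[1/3,3]$.

\emph{The reflection coefficients vanish.} Let $r_1(z),r_2(z)$ be the diagonal $2\times2$ blocks of $S_\alpha(z)$. Take the upper right block of \eqref{eq:imF} at $\omega_\tau$, and use $\sa^*\sbb+\sbb^*\sa=0$. This gives
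\[
r_1^*\sbb+\sbb^*r_2=o_P(1),\qquad\text{and hence}\qquad|r_1|^2=-\Tr(r_1\sbb^*r_2\sbb^{-1})+o_P(1).
\]
The trace on the right is a bounded \emph{analytic} function of $z$. Its expectation at $\omega_\tau$ equals its expectation at $z_1$, which tends to zero by \eqref{eq:startJ}. So $r_1(\omega_\tau)\to0$ in probability, and then also $r_2(\omega_\tau)\to0$. Thus $\E\mathcal V(\omega_\tau)\to0$, and $\tau=T$ with probability $1-o(1)$.

We have shown that $S_\alpha(\omega_T)\to0$. Applying this to $K+1$ steps and using (F3), we get $G_{00}(\omega_T)\to\fM$ in probability. The same statement for $K-|\cJ|$ steps, together with \eqref{eq:ward}, gives $S_\cJ(\omega_T)\to0$. This proves the first claim. Next, $\im G_{00}(\omega_T)\geq0$, and its mean equals $\E\im G_{00}(z_1)\to1$. So it converges to $1$ in $L^1$. On $I_n$, the density of $\re\omega_T$ is at least $(1/2-o(1))/|I_n|$. This proves \eqref{eq:L1}.
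\end{proof}

Let $\phi_a$ be real orthonormal eigenvectors of $H$, and put $\mathfrak t_a(M)=\sum_x\phi_a(x)^2\mathbf 1\{n\phi_a(x)^2>M\}$. The next argument follows \cite[Section 2.1]{BCHHK}.

\begin{corollary}\label{cor:deloc}
Fix $L>0$. The number of eigenvalues with $|\lambda_a-E|\leq L/n$ is tight, and it is nonzero with probability at most $CL+o(1)$. Moreover $\sum_{|\lambda_a-E|\leq L/n}\mathfrak t_a(M)\to0$ in probability, as $n\to\infty$ and then $M\to\infty$.
\end{corollary}

\begin{proof}
With probability $1-o(1)$ the window lies in $I_n$. A given eigenvalue lies in the window with probability at most $2L/K$. By Proposition \ref{prop:meso}, $I_n$ contains $O(K)$ eigenvalues in expectation. This gives the first two claims. For the last, it suffices to prove $\E\sum_{\lambda_a\in I_n}\mathfrak t_a(M)=o(K)$ for every sequence $M\to\infty$. Take $\eta=\min(\sqrt M/n,\eta_1)$. If $n\phi_a(x)^2>M$ and $|E-\lambda_a|\leq\eta$, then $g_x(E):=\im G(E+\ii\eta)(x,x)\geq\sqrt M/2$. Hence
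\[
\frac1K\sum_{\lambda_a\in I_n}\mathfrak t_a(M)\leq\frac2{np}\sum_x\int_{I_n}g_x(E)\,\mathbf 1\{g_x(E)\geq\sqrt M/2\}\,dE .
\]
By \eqref{eq:L1}, the expectation of the right side tends to zero.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

To obtain convergence in probability, we study two energies at once. Let
\[
E^c=E+\eta_1\mathfrak c_c\qquad(c=1,2),
\]
where $\mathfrak c_1,\mathfrak c_2$ are independent standard Cauchy variables. The law of each $E^c$ is within $o(1)$ of the law of $E$ in total variation.

\subsection{The limiting scattering matrix}
Recall that $\mathrm{COE}(N)$ is the unique law on symmetric unitary $N\times N$ matrices that is invariant under $S\mapsto QSQ^T$ for all unitary $Q$.

\begin{prop}\label{prop:COE}
Fix $j\geq2$, let $N=4j$, and let $\cJ$ be a deterministic set of $j$ steps. Then $S_\cJ(E^1)$ and $S_\cJ(E^2)$ converge jointly in law to two independent $\mathrm{COE}(N)$ matrices.
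\end{prop}

\begin{proof}
Let $(S^1,S^2)$ be a subsequential limit. Let $\mathscr H$ be the closed group of pairs of unitary matrices $(Q_1,Q_2)$ such that $(Q_1S^1Q_1^T,Q_2S^2Q_2^T)$ has the law of $(S^1,S^2)$.

\emph{Orthogonal invariance.} We claim that $\mathcal O\times\mathcal O\subset\mathscr H$, where $\mathcal O=\sU\,O(N)\,\sU^*$. For this step, we sample the elements of $\cJ$ independently from $\cI_0$. Put $x_a=n(\lambda_a-E^c)$ and $g_a=(y_\alpha(\sqrt n\phi_a))_{\alpha\in\cJ}\in\R^N$. Then
\[
F_\cJ(E^c)=\re F_\cJ(E^c+\ii L/n)+\sum_a\frac{L^2}{x_a(x_a^2+L^2)}\,g_ag_a^T .
\]
The terms with $|x_a|>L^2$ have total norm at most $L^{-1}\|\im F_\cJ(E^c+\ii L/n)\|$. By Proposition \ref{prop:local} and \eqref{eq:cayley}, $F_\cJ(E^c+\ii L/n)\to\ii$ in probability as $n\to\infty$ and then $L\to\infty$. In the same sense, $F_\cJ(E^c)$ is approximated by the sum over the window $|x_a|\leq L^2$.

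Fix $L$. By Corollary \ref{cor:deloc}, the number of terms in each window is tight, and so is $\max_a|x_a|^{-1}$. Put $\Sigma^c=\im F_{\cI_0}(E^c+\ii/n)$ and $\Sigma^0=\im F_{\cI_0}(z_1)$. Given the chain and $E$, the matrices $\Sigma^1,\Sigma^2$ are independent. By the Poisson formula, their common mean is $\im F_{\cI_0}(z_1+\ii/n)\leq2\Sigma^0$. The entries of $\Sigma^0$ are bounded, and $|\Sigma^0|=o_P(K)$ by \eqref{eq:startJ}.

For $a$ in the window at $E^c$, let $\mathbf y_a=(y_{\alpha a})_{\alpha\in\cI_0}$, where $y_{\alpha a}=y_\alpha(\sqrt n\phi_a)$. Then $\mathbf y_a\mathbf y_a^T\leq(1+L^4)\Sigma^c$. So $|\mathbf y_a|^2=O_P(K)$. Also $\operatorname{def}(\sqrt n\phi_a)=O_P(n\eta_0)=o_P(K)$ by \eqref{eq:defect}. Proposition \ref{prop:waves} therefore applies jointly to all eigenvectors in the two windows. Every subsequential limit of their empirical law is a random Gaussian law with covariance $\Theta\otimes1_4$.

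For $a$ and $b$ in different windows, the same matrix inequality gives
\[
\Big|\sum_\alpha y_{\alpha a}\Big|^2=O_P(K\|\Sigma^0\|)=o_P(K^2),\qquad
\langle\mathbf y_a,\mathbf y_b\rangle^2\lesssim\Tr\Sigma^1\Sigma^2=o_P(K^2),
\]
and
\[
\sum_\alpha|y_{\alpha a}|^2|y_{\alpha b}|^2\lesssim\sum_\alpha\Tr\Sigma^1_{\alpha\alpha}\Tr\Sigma^2_{\alpha\alpha}=O_P(K).
\]
The last bound lets us pass the cross moments to the limit. So the limiting Gaussian law is centered, and $\Theta_{ab}=0$ for $a,b$ in different windows. Condition on $\Theta$ and on the limiting points $x_a$. The two matrices with columns $g_a$, one for each window, are then independent and have i.i.d.\ centered Gaussian rows. Their joint law is invariant under $O(N)\times O(N)$. Letting $L\to\infty$ and using \eqref{eq:cayley} proves the claim.

\emph{Unitary invariance.} By (F3), $\mathscr H$ contains $(P,P)$ for every permutation $P$ of the $2j$ edges. So it contains $P\mathcal OP^T\times P\mathcal OP^T$. The symmetric matrices fixed by the identity component of $\mathcal O$ are exactly the multiples of $\sC$. For $P\mathcal OP^T$ they are the multiples of $P\sC P^T$. Let $P$ exchange two edges from different steps. Since $\sbb\neq0$, the matrix $P\sC P^T$ is not a multiple of $\sC$. So the two groups have different Lie algebras, both conjugate to $\mathfrak{so}(N)$ and contained in $\mathfrak{su}(N)$. The subalgebra $\mathfrak{so}(N)$ is maximal in $\mathfrak{su}(N)$, because $SO(N)$ acts irreducibly on traceless real symmetric matrices. Hence $SU(N)\times SU(N)\subset\mathscr H$.

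\emph{The determinants.} The orbits of $SU(N)$ on symmetric unitary matrices are the level sets of the determinant. So the law of $(S^1,S^2)$ is determined by the law of the two determinants. The function $\det S_\cJ(z)$ is rational, bounded on $\C_+$, and of modulus one on $\R$. Given the chain and $E$, its values at $E^1$ and $E^2$ are independent. For $l\geq1$, their $l$-th moments equal $\det S_\cJ(z_1)^l$, which tends to zero by \eqref{eq:startJ}. So $\det S^1$ and $\det S^2$ are independent and uniform on the circle, as they are for two independent COE matrices.
\end{proof}

\subsection{From the scattering matrix to the eigenvalues}
Apply Proposition \ref{prop:COE} to $K+j$ steps, with $\cJ$ the last $j$ of them. Then $H^{(\cJ)}=A(K)$, which we again call $H$. The real symmetric matrices
\[
\Gamma^c=V_\cJ^TG(E^c)V_\cJ-\re\fM\qquad(c=1,2)
\]
converge in law to two independent orthogonally invariant matrices. Their eigenvalues are $\mu_l=-\cot(\theta_l/2)$, where the $\theta_l$ are the eigenphases of a $\mathrm{COE}(N)$ matrix. As $N\to\infty$, the points $N\theta_l/2\pi$ converge to $\Sine$ \cite{Me}. By reflection symmetry, so do the points $N/(\pi\mu_l)$. We now compare these with the points $\xi_a=n\varrho(\lambda_a-E^c)$.

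Put $v_a=(n\im m/N)^{1/2}V_\cJ^T\phi_a$. Let $G_>$ be the part of $G(E^c)$ that comes from eigenvalues with $|\xi_a|>L$. Then
\begin{equation}\label{eq:outliers}
\frac\pi N\Gamma^c=\sum_{|\xi_a|\leq L}\frac{v_av_a^T}{\xi_a}+\mathcal X,\qquad\mathcal X=\frac\pi N\big(V_\cJ^TG_>V_\cJ-\re\fM\big).
\end{equation}
We let $n$, $N$ and $L$ tend to infinity, in this order. All convergence below is in probability.

\emph{The vectors $v_a$ become orthonormal.} Let $|\xi_a|,|\xi_b|\leq L$. The matrix $H-A$ has bounded norm and is supported on at most $4K$ vertices. So $|(A-E_*)\phi_a|^2\lesssim|\lambda_a-E_*|^2+pM+\mathfrak t_a(M)$ for every $M$. By Corollary \ref{cor:deloc}, $|(A-E_*)\phi_a|\to0$. Given $H$ and $E^c$, the product $\langle v_a,v_b\rangle$ is an average of $j$ i.i.d.\ terms. By Lemma \ref{lem:average}, their mean is $\delta_{ab}+o_P(1)$. Corollary \ref{cor:deloc} allows us to truncate these terms at a level independent of $n$ and $j$, with an arbitrarily small error in conditional $L^1$. Hence $\langle v_a,v_b\rangle\to\delta_{ab}$. The same truncation shows that the largest coordinate of $v_a$ tends to zero.

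\emph{The remainder is small.} By \eqref{eq:sampling}, the off-diagonal $4\times4$ blocks of $\mathcal X$ have total conditional second moment
\[
\lesssim n^{-2}|G_>|^2\lesssim L^{-1}\im\tr G(E^c+\ii L/n).
\]
By the Poisson formula and \eqref{eq:start}, this has expectation $O(1/L)$.

For the diagonal blocks, consider first the limit of $\Gamma^c$ as $n\to\infty$. A uniformly chosen $\mu_l$ is standard Cauchy, so $|\Gamma^c|=O_P(N)$. By orthogonal invariance, each entry of $\Gamma^c-\tr\Gamma^c$ has second moment $O(N^{-2}|\Gamma^c|^2)$ given the spectrum. Also $|\tr\Gamma^c|\leq N^{-1/2}|\Gamma^c|$. So the block diagonal part of $\Gamma^c/N$ has norm $O_P(N^{-1/2})$. The block diagonal part of the sum in \eqref{eq:outliers} also tends to zero in norm, since the coordinates of the $v_a$ do. Thus $\|\mathcal X\|\to0$.

It follows that $\pi\Gamma^c/N$ is close in norm to a symmetric matrix whose nonzero eigenvalues are the numbers $1/\xi_a$ with $|\xi_a|\leq L$. By Weyl's inequality, for every $f\in C_c(\R)$, the sum of $f$ over the reciprocal eigenvalues of $\pi\Gamma^c/N$ differs from $\sum_af(\xi_a)$ by a quantity tending to zero. Hence $(\Xi_{E^1},\Xi_{E^2})$ converges in law to two independent copies of $\Sine$.

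Given $H$ and $E$, the energies $E^1,E^2$ are i.i.d. So the mean and variance of $\E[\Phi(\Xi_{E^1})\mid H,E]$ tend to $\E\Phi(\Sine)$ and $0$. Average over $E$, and recall that the laws of $E^1$ and $E$ differ by $o(1)$. This proves that $H$ has GOE statistics on $I_n$.

It remains to treat the gaps. By Proposition \ref{prop:meso} and Stieltjes inversion, $I_n$ contains $(1+o_P(1))n\varrho\ell_n$ eigenvalues. Let $\varphi\in C_c(0,\infty)$, and let $\chi\in C_c(\R)$ have integral one. The function $\Phi=\sum_a\chi(\xi_a)\varphi(\xi_{a+1}-\xi_a)$ is bounded and vaguely continuous. Its average over $I_n$ is
\[
\frac1{n\varrho\ell_n}\sum_{\lambda_a\in I_n}\varphi\big(n\varrho(\lambda_{a+1}-\lambda_a)\big)+O(1/K),
\]
and $\E\Phi(\Sine)$ is the integral of $\varphi$ against the Gaudin--Mehta law. That law has full mass on $(0,\infty)$, so weak convergence follows. This completes the proof of Theorem \ref{thm:main}. \qed

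\section{Appendix}

We prove the two corollaries. In both, we check admissibility along every convergent sequence $E_n$ in the given compact set of energies. By a subsequence argument, the convergence in Theorem \ref{thm:main} then holds in $L^1$, uniformly over windows of length between $p$ and $2p$. Every interval of length at least $p$ splits into such windows. The density is continuous, so we may replace $\varrho(E_*)$ by $\varrho(E)$ in each window.

\subsection{Proof of Corollary \ref{cor:torus}}
Let $g_z(y)$ be the Green's function of $\Z^D$, and let $\epsilon(\theta)=2\sum_j\cos\theta_j$. The excluded energies are the critical values of $\epsilon$. Let $\chi$ be a smooth cutoff to a small neighborhood of $E_*$. For $z$ near $E_*$, the coarea formula gives
\[
g_z(y)=\int\frac{\chi(s)\hat\sigma_s(y)}{s-z}\,ds+g'_z(y).
\]
Here $\sigma_s$ is a smooth positive measure on the analytic hypersurface $\{\epsilon=s\}$. The term $g'_z(y)$ is analytic in $z$ and decays rapidly in $y$.

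No open piece of this hypersurface lies in a hyperplane. Otherwise, after relabelling, $\cos(u\cdot\theta'+b)+\sum_{j<D}\cos\theta_j=s/2$ would hold identically in $\theta'=(\theta_1,\dots,\theta_{D-1})$. This forces $D=2$ and $s=0$, which is a critical value. So the hypersurface is of finite type. By \cite[Chapter VIII, \S3.2]{St}, the Fourier transform of a smooth measure on such a hypersurface decays polynomially: $|\hat\sigma_s(y)|\lesssim|y|^{-c}$. The estimate depends on finitely many derivatives and is uniform for $s$ near $E_*$. Also $|\partial_s\hat\sigma_s(y)|\lesssim1+|y|$. So, as $|y|\to\infty$, the function $s\mapsto\chi(s)\hat\sigma_s(y)$ tends to zero in some H\"older norm. Consequently $g_z(y)$ is continuous in $z$ up to the real axis near $E_*$, and $\sup_z|g_z(y)|\to0$ as $|y|\to\infty$.

The Green's function of the torus is $\sum_{u\in\Z^D}g_z(y+Lu)$, where we take $|y|_\infty\leq L/2$. The Combes--Thomas bound states that $|g_z(y)|\lesssim\eta^{-1}e^{-c\eta|y|}$ for $\eta=\im z\leq1$. Since $\eta\gg L^{-1}\log L$, the terms with $u\neq0$ contribute $o(1)$, uniformly in $y$. So each row of $G_0$ has bounded entries, and only boundedly many exceed $\delta$. This proves \eqref{H2}. It also proves \eqref{H1}, with $\mathfrak m$ the restriction of $g_{E_*+\ii0}$ to an edge. For a neighbor $y$ of the origin, $2D\,g_z(y)=1+zg_z(0)$. Hence
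\[
\im\mathfrak m=\pi\varrho(E_*)\begin{pmatrix}1&E_*/2D\\E_*/2D&1\end{pmatrix}>0 .
\]
\qed

\subsection{Proof of Corollary \ref{cor:tree}}
Let $g_z$ be the Green's function of the infinite tree. By the standard explicit formulas, near a bulk energy it is continuous up to the real axis, has positive imaginary part on the diagonal, and decays exponentially in the distance, uniformly in $z$. For an edge $xy$, the resolvent equation gives $\deg(x)g_z(x,y)=1+zg_z(x,x)$, and likewise at $y$. So at $z=E_*+\ii0$,
\[
(\im g(x,y))^2=\frac{E_*^2}{\lambda_*^2}\,\im g(x,x)\,\im g(y,y).
\]
Hence the restriction $\mathfrak m$ of $g$ to an edge satisfies $\im\mathfrak m>0$.

Suppose first that $\e(A)\ll p\ll1$, and let $l$ attain the minimum in $\e(A)$. On $[-\lambda_*,\lambda_*]$, the function $(t-z)^{-1}$ is approximated by a polynomial of degree $l$ with error $O(\eta^{-2}e^{-c\eta l})=o(1)$. So if the ball of radius $l$ around $x$ is a tree, the entries $G_0(x,y)$ equal those of the tree up to $o(1)$ inside the ball, and are $o(1)$ outside it. The other vertices $x$ contribute $O(\beta(l)/p)=o(1)$ to both \eqref{H1} and \eqref{H2}. So $A$ is admissible, and the corollary holds when $K\ll n$.

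Passing to subsequences, it remains to treat $n\lesssim K\ll n^2$. Fix $l$, and count the slots whose edge lies on a cycle of length at most $l$. Consider a step whose two edges are at distance greater than $l$. A new cycle of length at most $l$ must then use both new edges. It arises by merging two old cycles of length at most $l$, so the count does not increase. Any other step has probability $O(1/n)$ and increases the count by $O(1)$. So the expected count is $o(n)$, uniformly at all times up to $K$.

Hence there is a deterministic sequence $\e_n\to0$ such that $\e(A(K'))\leq\e_n$ with probability $1-o(1)$, uniformly in $K'\leq K$. Choose $K_0$ with $\e_nn\ll K_0\ll n$. Condition on $A(K-K_0)$, and apply the previous case to the last $K_0$ steps. \qed

\end{document}
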